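# A Linear-Quadratic Age-Structured Problem Whose Optimal Control Can Be Arbitrary over One Lifespan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be added to the maximum principle of Feichtinger, Tragler and Veliov about the structure of optimal controls. We study a vintage capital model with several goods, constant coefficients, box constraints and a convex quadratic cost. Its Hamiltonians are strongly convex in the controls. If 1 is not an eigenvalue of a certain cost matrix, the optimal boundary control is Lipschitz continuous. A simple eigenvalue 1 can already destroy all regularity. We construct one problem with rational coefficients in which every measurable function with values in $[-1,1]$ occurs as a component of the unique optimal control, on a fixed time interval as long as the maximal age. Only the initial state varies; it is constant in age and depends on one real number. Every nonempty closed convex set of such functions arises in the same way from the set of optimal controls. Among all problems of the class with rational coefficients and rational initial state, the sets that arise are exactly the nonempty ones defined by a computable list of linear inequalities.

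**Keywords:** age-structured systems, vintage capital, maximum principle, linear-quadratic problems, regularity of optimal controls, universality.

**AMS subject classification:** 49K20, 49N10, 49N60, 03D78.

## 1 Introduction

Feichtinger, Tragler and Veliov [10] extended Brokate's maximum principle [5] to a wide class of age-structured systems. Their result has been applied to vintage capital [9] and extended to infinite horizons [15] and mixed constraints [14]. For related hyperbolic systems there are variational forms of the principle [1]. Such conditions are formulated for measurable controls. In linear-quadratic applications, however, they tend to give explicit and regular solutions [2, 8, 10]. It is natural to expect a general regularity theorem behind these formulas. We show where such a theorem must stop.

Our starting point is the capital accumulation model of [10], whose preprint numbering we follow. A firm buys new machines at a rate $v(t)$ and machines of age $a\in[0,\omega]$ at a rate $u(t,a)$. Its adjustment costs include

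$$\gamma_e\int_0^\omega u(t,a)^2\,da+\gamma_i\Big(\int_0^\omega u(t,a)\,da\Big)^2 .$$

Thus $u$ enters both the differential equation and an aggregate, which is one of the features that distinguish [10] from [5]. The model is solved by integrating the optimality condition over age and dividing by $\gamma_e+\omega\gamma_i$; see formula (50) there. This number vanishes at the edge of the range in which the displayed cost is convex. We investigate that edge when there are several goods.

We normalize $\omega=1$ and consider the problem

$$\text{minimize } J(u,v)=\frac12\int_0^T\!\!\int_0^1|u-Py-Qq-r|^2\,da\,dt+\frac12\int_0^T|v-Rq|^2\,dt, \tag{1}$$

subject to

$$\Big(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\Big)y(t,a)=u(t,a),\qquad q(t)=\int_0^1u(t,a)\,da, \tag{2}$$

$$y(0,a)=y^0,\qquad y(t,0)=v(t), \tag{3}$$

$$u(t,a)\in[-1,1]^n,\qquad v(t)\in[-1,1]^n. \tag{4}$$

The matrices $P,Q,R$ and the vectors $r,y^0$ are constant. The $n$ goods accumulate independently and interact only through the cost, which penalizes deviations from affine investment rules. Unlike the scalar model of [10], the cost may involve the stock at each age. For $n=1$, the counterpart of $\gamma_e+\omega\gamma_i$ is $(1-Q)^2/2$.

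If $I-Q$ is invertible, the optimal boundary control is Lipschitz (Theorem 1). Our main result, Theorem 2, shows that nothing of this need remain when 1 is a simple eigenvalue of $Q$. In one fixed problem, a choice of the constant vector $y^0$ makes the optimal control unique and gives its component $v_1$ any prescribed measurable values in $[-1,1]$ during $[T-2,T-1]$. Theorem 3 determines exactly what can occur on this interval when all the data are rational. The numbers $n$ and $T$ in the construction are large, and we do not estimate them. Nor do we claim that every problem with singular $I-Q$ is irregular.

Theorem 1 is of a familiar type; compare Hager [11] for ordinary differential equations. It is included to locate the threshold. Theorem 2 contrasts with a theorem of Sussmann [16]: for an analytic ordinary differential system that is affine in a scalar input, any point reachable by a measurable control is reachable by a control analytic on an open dense set. Sussmann also showed that this fails for $C^\infty$ systems. Boldrin and Montrucchio [3] realized arbitrary smooth policies in concave growth models. In those two constructions the prescribed behavior is stored in a function that belongs to the data. Problem (1)–(4) contains no such function.

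The closest result that we know belongs to combinatorics. Cooper, Král' and Martins [6] proved that every graphon is a part of a graphon determined by finitely many subgraph densities. We borrow their ideas of working on dyadic cells and of storing countably many data in one real number. Bournez and Pouly [4] constructed one polynomial differential equation whose solutions approximate all continuous functions. The form of Theorem 3 is modeled on Hochman's description of subsystems of shifts of finite type [12]. The simulation of computations by linear inequalities goes back at least to [7]. The constructions in [4, 6] rely on nonlinear relations. Here the dynamics are linear, the problem is convex, and only one scalar function of time is free in the equations $J=0$.

Section 2 fixes the terminology, and Section 3 treats the maximum principle and the regular case. The main results are stated in Section 4 and proved in Sections 5 and 6. Section 7 draws consequences for optimal trajectories and for numerical approximation.

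## 2 Problem Statement and Suppositions

Throughout, $T\ge2$ is an integer, $D=[0,T]\times[0,1]$, $P,Q,R\in\mathbf R^{n\times n}$ and $r,y^0\in\mathbf R^n$. An admissible control is a measurable pair $(u,v)$ satisfying (4). Functions equal almost everywhere are identified, and (2) is understood along the characteristics, as in [10]. The characteristic $t-a=s$ is called the *cohort* $s$. We write $x_+=\max\{x,0\}$.

Let $\mathcal F=L_\infty([0,1];[-1,1])$, with the topology of $L_2$.

**Definition 1.** The *trace* of a control $(u,v)$ is the function $f\in\mathcal F$ given by $f(s)=v_1(T-2+s)$.

The admissible set is convex and weakly compact in $L_2$, and $J$ is convex and continuous. Hence optimal controls exist, and their traces form a nonempty closed convex subset of $\mathcal F$.

**Definition 2.** A *rational functional* on $\mathcal F\times[0,1]^2$ is an expression

$$\Lambda(f,\theta)=\int_0^1g(s)f(s)\,ds+c_0+c_1\theta_1+c_2\theta_2,$$

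where the $c_i$ are rational and $g$ is piecewise polynomial with rational coefficients and breakpoints. A subset of $\mathcal F\times[0,1]^2$ is *effective* if it is the solution set of a finite or infinite list of inequalities $\Lambda\le0$ that is generated by an algorithm. For subsets of $\mathcal F$ we use the same terms with $c_1=c_2=0$.

If $K\subset\mathcal F$ is nonempty, closed and convex, and $f\in\mathcal F\setminus K$, then separation and density give a rational functional with

$$\max_K\Lambda<0<\Lambda(f). \tag{5}$$

We also use the following classical fact [13]. Every computable function of nonnegative integers can be computed by a finite program with finitely many counters, whose instructions increase a counter by one, decrease a positive counter by one, or branch according to whether a counter is zero.

## 3 Some Basic Properties of the Optimal Solutions

Put $e=u-Py-Qq-r$ and $d=v-Rq$. In column form, the adjoint system of [10] is

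$$\Big(\frac{\partial}{\partial t}+\frac{\partial}{\partial a}\Big)\xi=P^\top e,\quad \xi(T,a)=\xi(t,1)=0,\qquad \zeta=-Q^\top\!\int_0^1e\,da-R^\top d. \tag{6}$$

Let $\Pi$ be the projection onto $[-1,1]^n$.

**Lemma 1** *An admissible control is optimal if and only if, almost everywhere,*

$$u=\Pi(Py+Qq+r-\xi-\zeta),\qquad v=\Pi(Rq-\xi(\cdot,0)). \tag{7}$$

**Proof.** Integration by parts along the characteristics gives $\nabla J=(e+\xi+\zeta,\ d+\xi(\cdot,0))$. The relations (7) express the variational inequality for this gradient, which characterizes the minimizers of the convex function $J$. Q.E.D.

The relations (7) are the maximum principle of [10] for our problem. The distributed and boundary Hamiltonians both have Hessian $I$ in their controls.

**Theorem 1** *Suppose that $I-Q$ is invertible. Then the optimal control is unique, $v$ and $q$ are Lipschitz on $[0,T]$, and $u$ and $y$ are Lipschitz on each side of the line $a=t$.*

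**Proof.** Two optimal controls have the same residuals $e,d$, by strict convexity of the squared norm. Their difference therefore satisfies

$$\delta u=P\delta y+Q\delta q,\qquad \delta v=R\delta q,\qquad (I-Q)\delta q=P\int_0^1\delta y\,da.$$

It follows that $\|\delta y(t,\cdot)\|_{L_1}\le C\int_0^t\|\delta y(t',\cdot)\|_{L_1}dt'$, and Gronwall's inequality gives uniqueness.

All functions in (6) and (7) are bounded, so $y$ and $\xi$ are uniformly Lipschitz along cohorts. Below we discard a null set of times and of cohorts. Constants depend only on the data.

*Step 1.* Compare two cohorts $s$ and $s+h$ of the same sign, $0<h<1$, on their common lifetime $[t_0,t_1]$. Now let $\delta$ denote their difference at equal times. Then $\delta e=\delta u-P\delta y$ and $\delta\xi(t_1)=O(h)$. Adding the two variational inequalities for $u$ gives $\langle\delta e+\delta\xi,\delta u\rangle\le0$. Hence

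$$\frac{d}{dt}\langle\delta\xi,\delta y\rangle=\langle\delta e,P\delta y\rangle+\langle\delta\xi,\delta u\rangle\le-|\delta e|^2 .$$

Put $\eta=\|\delta e\|_{L_2(t_0,t_1)}$ and $\kappa=|\delta y(t_0)|+h$. The differential equations give $|\delta y|+|\delta\xi|\le C(\kappa+\eta)$. Integrating the last display yields $\eta^2\le C\kappa(\kappa+\eta)$. Thus $\eta\le C\kappa$, and

$$|\delta y|+|\delta\xi|\le C\kappa\ \text{ on }[t_0,t_1],\qquad \langle\delta\xi(t_0),\delta y(t_0)\rangle\ge-Ch\kappa. \tag{8}$$

*Step 2.* Let $\Delta$ denote the increment from $t$ to $t+h$, and put $\rho=|\Delta q|+|\Delta v|+h$. For the cohorts born at these two times,

$$\delta y(t_0)=\Delta v+O(h),\qquad \delta\xi(t_0)=\Delta\xi(\cdot,0)+O(h).$$

By (8), $\langle\Delta\xi(\cdot,0),\Delta v\rangle\ge-Ch\rho$. The variational inequalities for $v$ give $\langle\Delta d+\Delta\xi(\cdot,0),\Delta v\rangle\le0$. Therefore

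$$\langle\Delta d,\Delta v\rangle\le Ch\rho. \tag{9}$$

*Step 3.* Put $\mu=Qq-\zeta$ and $Y(t,s)=(Py+r-\xi)(t,t-s)$. Then $q(t)=\int_{t-1}^t\Pi(\mu(t)+Y(t,s))\,ds$. Since $Y$ is Lipschitz in $t$,

$$z:=\int_{t-1}^t\big[\Pi(\mu(t+h)+Y(t,s))-\Pi(\mu(t)+Y(t,s))\big]ds=\Delta q+O(h).$$

The inequality $\langle\Pi x-\Pi x',x-x'\rangle\ge|\Pi x-\Pi x'|^2$ and Jensen's inequality give $\langle\Delta\mu-z,z\rangle\ge0$. The function $\int_0^1y(t,a)\,da$ is Lipschitz in $t$, so (6) gives

$$\Delta\mu-\Delta q=-(I-Q)^\top(I-Q)\Delta q+R^\top\Delta d+O(h).$$

Combining these relations with $R\Delta q=\Delta v-\Delta d$ and (9), we obtain

$$|(I-Q)\Delta q|^2+|\Delta d|^2\le Ch\rho .$$

As $I-Q$ is invertible, $\rho^2\le Ch\rho$. Hence $q$, $v$ and $\mu$ are Lipschitz.

In (8) we now have $\kappa\le Ch$; for the initial cohorts this holds because $\delta y(0)=0$. Thus $y$ and $\xi$ are Lipschitz both along and across cohorts on each side of $a=t$. By (7), so is $u$. Q.E.D.

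## 4 The Main Results

**Theorem 2** *There exist $n$, $T$ and rational $P,Q,R,r$, with 1 an algebraically simple eigenvalue of $Q$, that have the following property. For every nonempty closed convex set $K\subset\mathcal F$ there is $\vartheta\in[0,1]$ such that, for*

$$y^0=(0,\dots,0,\vartheta,\vartheta^2),$$

*the trace maps the set of optimal controls of (1)–(4) bijectively onto $K$.*

*In particular, for every $f\in\mathcal F$ one can choose $\vartheta$ so that exactly one control satisfies the maximum principle (7). This control is optimal, and*

$$v_1(T-2+s)=f(s),\qquad y_1(T-1,a)=f(1-a)\qquad\text{for a.e. } s,a\in[0,1].$$

No larger family of sets $K$ is possible, by Section 2. The number $\vartheta$ may carry infinitely much information. The next theorem describes what remains when the data are finite strings of digits.

**Theorem 3** *A set $K\subset\mathcal F$ is the set of traces of the optimal controls of some problem (1)–(4) with rational $P,Q,R,r,y^0$ if and only if it is nonempty and effective. In that case one can arrange that $y^0=0$, that 1 is an algebraically simple eigenvalue of $Q$, and that the trace is injective on the optimal set.*

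In our examples the minimal cost is zero. A cohort carries information from its birth time $s$ to the time $s+a$. The equations $J=0$ and the bounds (4) can therefore impose linear inequalities that link these two times. Finitely many such inequalities force auxiliary functions to record the run of a program, and the program checks the inequalities that define $K$.

The auxiliary functions are then stored one after another in a single scalar control. Reading them back costs one integration for each lifespan of delay. For this reason the number of auxiliary functions must be independent of their smoothness.

## 5 Proof of Theorem 2

### 5.1 Cohort inequalities

Fix an odd integer $m\ge3$. Let $\mathcal Z$ be the space of functions in $W^{m,\infty}(\mathbf R)$ that vanish outside $[0,1]$. It contains

$$\phi(s)=\big(s(1-s)\big)_+^m .$$

Write $\mathcal Ig(t)=\int_0^tg$. Given $f\in\mathcal F$, extend it by $0$ on $(-\infty,0)$ and by $1$ on $(1,\infty)$, and put $F=\mathcal I^mf$.

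A *cohort inequality* for $z\in\mathcal Z^N$, with data $(f,\theta)$, has the form

$$\Gamma(s,a):=\lambda(z(s+a))+\int_s^{s+a}\!\lambda'(z(t))\,dt+\sum_{i=0}^2a^i\lambda_i(z(s),F(s),\theta)+\pi(s,a)\ge0. \tag{10}$$

Here $\lambda,\lambda',\lambda_i$ are linear forms and $\pi$ is a polynomial, all with rational coefficients. An equation, or a bound on an absolute value, counts as two inequalities.

**Proposition 1** *Let $\mathcal K\subset\mathcal F\times[0,1]^2$ be effective. There is $N$ such that for every odd $m\ge3$ one can find finitely many cohort inequalities and a bounded family $z^{f,\theta}\in\mathcal Z^N$, indexed by $\mathcal F\times[0,1]^2$, with these properties:*

*(i) if $(f,\theta)\in\mathcal K$, then $z^{f,\theta}$ satisfies the inequalities on $[-2,2]\times[0,1]$;*

*(ii) if $z\in\mathcal Z^N$ satisfies them on $[-1,1]\times[0,1]$ with data $(f,\theta)$, then $z=z^{f,\theta}$ and $(f,\theta)\in\mathcal K$.*

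The proof uses two lemmas. They express multiplication and changes of variable by linear inequalities.

**Lemma 2** *Let $M,b\ge0$ and $\tau\in[0,1]$. Real numbers $x_0,x_1,x_2$ satisfy*

$$|x_0a^2-2x_1a+x_2|\le Mb(a-\tau)^2\qquad\forall a\in[0,1]$$

*if and only if $x_1=\tau x_0$, $x_2=\tau^2x_0$ and $|x_0|\le Mb$.*

**Proof.** The inequality forces the polynomial on the left and its derivative to vanish at $\tau$. The polynomial is then $x_0(a-\tau)^2$, and both directions follow. Q.E.D.

**Lemma 3** *Let $x(s)=2s$ or $x(s)=(1+s)/2$, and let $z,\alpha,\beta\in\mathcal Z$. If*

$$\Big|\int_s^{s+a}z(t)\,dt-\alpha(s)-a\beta(s)\Big|\le M\,(s+a-x(s))^2 \tag{11}$$

*on $[-1,1]\times[0,1]$, then for every real $s$*

$$\beta(s)=z(x(s)),\qquad \alpha(s)=\int_s^{x(s)}z(t)\,dt-(x(s)-s)\,z(x(s)). \tag{12}$$

*Conversely, if $z$ and $z\circ x$ belong to $\mathcal Z$, then (12) defines $\alpha,\beta\in\mathcal Z$ with norms at most $C_m\|z\|$. They satisfy (11) everywhere when $2M\ge\|z'\|_\infty$.*

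**Proof.** Whenever $x(s)-s\in[0,1]$, inequality (11) makes $\alpha(s)+a\beta(s)$ the tangent of $a\mapsto\int_s^{s+a}z$ at $a=x(s)-s$. This proves (12) for $s\in[0,1]$ in the first case and for $s\in[-1,1]$ in the second. For the other $s$, the points $s$ and $x(s)$ lie on the same side of $(0,1)$, and all terms of (12) vanish.

For the converse, $\alpha$ vanishes outside $[0,1]$. In the second case this uses that $z=0$ on $(-\infty,1/2]$. The norm bounds follow from (12), and (11) is Taylor's estimate. Q.E.D.

### 5.2 Proof of Proposition 1

*The tests.* Put $F_0=1$, $F_1=\theta_1$, $F_2=\theta_2$ and $F_3=F$. We first describe $\mathcal K$ by inequalities

$$\int_0^1\phi(\tau)\sum_{i=0}^3\pi_i(\tau)F_i(\tau)\,d\tau\le0, \tag{13}$$

where the $\pi_i$ are polynomials with integer coefficients.

For a rational polynomial $\pi$ we have $\int_0^1\phi\pi F=\int_0^1g_\pi f$, where

$$g_\pi(s)=\int_s^1\phi(\tau)\pi(\tau)\frac{(\tau-s)^{m-1}}{(m-1)!}\,d\tau$$

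is a rational polynomial. The $g_\pi$ are dense in $L_2(0,1)$. Indeed, if $g$ is orthogonal to all of them, then $\phi\,\mathcal I^mg$ is orthogonal to all polynomials, so $g=0$.

Take a functional $\Lambda$ from the list defining $\mathcal K$, with kernel $g$, and an integer $k\ge1$. A search finds $\pi$ with $\|g_\pi-g\|_{L_2}<1/k$. Replace $g$ by $g_\pi$ and $c_0$ by $c_0-1/k$. Since $\|f\|_{L_2}\le1$, the resulting inequalities for all $k$ are together equivalent to $\Lambda\le0$. Since $\int\phi$ is a positive rational number, a positive multiple of each has the form (13). Thus one algorithm, with input $m$, lists tests (13) that define $\mathcal K$.

*The program.* Introduce a register holding a function $X(\tau)$, initially zero, and the commands

$$X:=\tau X,\qquad X:=X\pm F_i,\qquad \text{“output } X \text{ and set } X:=0\text{”}.$$

By Horner's scheme, they can produce successively the sums $\sum\pi_iF_i$ of all the tests. If we allow idle commands, the $\nu$-th command is a total computable function of $(m,\nu)$. A counter program can loop over $\nu$, compute this command, and execute it.

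We obtain a finite program, *independent of $m$*, that starts with $m$ in its first counter and never stops. Its branching does not depend on $(f,\theta)$. Let $X_j$ be the content of the register after $j$ instructions. Let $O_j$ be the output of the $j$-th instruction, with $O_j=0$ if there is none or if $j=0$. Then

$$(f,\theta)\in\mathcal K\iff\int_0^1\phi\,O_j\,d\tau\le0\quad\text{for all } j. \tag{14}$$

After $j$ instructions, let $\iota_\ell$ equal 1 if line $\ell$ of the program is to be executed next, and 0 otherwise. Put $p_i=2^{-k_i}$, where $k_i$ is the content of counter $i$. Let $\chi_i$ equal 1 if $k_i=0$, and 0 otherwise. Form the vectors

$$C_j(\tau)=\big(1,\tau,\tau^2,\ (\iota_\ell)_\ell,\ (p_i,p_i^2)_i,\ 2^{-j}(F_0,\dots,F_3,X_j,O_j)\big),$$

$$G_j(\tau)=\big((\chi_i)_i,\ 2^{-j}\tau X_j,\ 2^{-j}\tau^2X_j\big).$$

For each line $\ell$ there is a rational linear map $\Phi_\ell$ such that

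$$C_{j+1}=\Phi_\ell(C_j,G_j)\quad\text{whenever }\iota_\ell=1\text{ in }C_j.$$

Indeed, each new $\iota$ is one of $0,1,\chi_i,1-\chi_i$. A change of a counter multiplies $(p_i,p_i^2)$ by $(1/2,1/4)$ or $(2,4)$. The register commands are linear in the listed entries.

The function $X_j$ is a sum of at most $j$ terms $\pm\tau^kF_i$ with $k\le j$. Its norm in $W^{m,\infty}(0,1)$ therefore grows at most polynomially in $j$. So $C_j$ and $G_j$ are bounded in that space, uniformly in $j$, $f$ and $\theta$.

*The intended solution.* On the cell $S_j=[2^{-j-1},2^{-j}]$, $j\ge0$, put

$$\tau=2^{j+1}s-1,\qquad b(s)=2^{-jm}\phi(\tau),$$

$$Z=b\,C_j(\tau),\qquad Y=b\,G_j(\tau),\qquad Z^+=b\,C_{j+1}(\tau). \tag{15}$$

Extend these functions by zero outside $(0,1]$. Each piece, extended by zero outside its cell, lies in $W^{m,\infty}(\mathbf R)$. The factor $2^{-jm}$ bounds its norm independently of $j$. The cells have disjoint interiors, so the components of (15) belong to $\mathcal Z$, with norms bounded uniformly in $(f,\theta)$. Moreover,

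$$Z(s)=Z^0(s)+2^{-m}Z^+(2s),\qquad\text{where } Z^0(s)=(\phi C_0)(2s-1). \tag{16}$$

*The inequalities.* We now regard the components of $Z,Y,Z^+,Z^0$ as unknowns, and add further unknowns as they are needed. Brackets denote the component of $Z$ or $Y$ corresponding to an entry of $C_j$ or $G_j$. For instance, the intended values of $[1]$ and $[X]$ on $S_j$ are $b$ and $2^{-j}bX_j$. No intended value will depend on the integer $M$, which is chosen sufficiently large at the end.

(a) Impose

$$z_1(s)\ge(s(1-s))^m,\qquad\int_s^{s+a}z_1\le\int_0^1\phi,$$

$$a^2-2az_1(s)+z_2(s)\ge0,\qquad\int_s^{s+a}z_2\le\int_0^1\phi^2 .$$

The first pair forces $z_1=\phi$. Taking $a=\phi(s)$ in the third inequality gives $z_2\ge\phi^2$, and the fourth then forces $z_2=\phi^2$. These functions satisfy all four inequalities for every real $s$ and $a\in[0,1]$, because $m$ is odd.

(b) Use the inequality of Lemma 2 with right-hand side $M(a^2-2az_1+z_2)$, taking for $x_0$ each of $s,s^2,\theta_1,\theta_2,F(s)$. This forces new unknowns to equal $\phi x_0$ and $\phi^2x_0$. Every component of $\phi C_0$ is now a rational multiple of an unknown. Lemma 3 with $x(s)=(1+s)/2$, applied with these components as $\beta$, forces $Z^0$ to have its intended value.

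(c) Use Lemma 3 with $x(s)=2s$ to introduce the components of $Z^+(2s)$ as unknowns, and impose the first equation in (16).

(d) With all unknowns evaluated at $s$, impose

$$\big|a^2[X]-2a[\tau X]+[\tau^2X]\big|\le M\big(a^2[1]-2a[\tau]+[\tau^2]\big),$$

$$0\le[\chi_i]\le[1],\qquad 2[p_i]-[1]\le[\chi_i]\le4[p_i^2]-4a[p_i]+a^2[1].$$

At a point where $Z$ has its intended value, these hold exactly when $Y$ has its intended value. For the first line this is Lemma 2. In the second line the last expression equals $b(2p_i-a)^2$. If $p_i=1$, the bounds are equivalent to $[\chi_i]=b$. If $p_i\le1/2$, the choice $a=2p_i$ shows that they are equivalent to $[\chi_i]=0$.

(e) For each line $\ell$ impose, componentwise,

$$|Z^+-\Phi_\ell(Z,Y)|\le M\big([1]-[\iota_\ell]\big).$$

Where $Z$ and $Y$ have their intended values, the inequality for the line being executed forces the intended value of $Z^+$. For the other lines, the right-hand side is $Mb$, while the intended left-hand side is at most a constant times $b$.

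(f) Finally, impose

$$\int_s^{s+a}[O]\le M\big([1](s)+[1](s+a)\big).$$

All these conditions have the form (10). The number $N$ of unknowns depends only on the program, and so not on $m$. Their intended values form a bounded family $z^{f,\theta}$ in $\mathcal Z^N$. For $M$ large, this family satisfies (a)–(e) on $[-2,2]\times[0,1]$.

*Verification of (ii).* Conditions (a) and (b) determine $Z^0$. On $S_0$ we have $Z^+(2s)=0$, so (c) determines $Z$ there. If $Z$ is as intended on $S_j$, then (d) and (e) determine $Y$ and $Z^+$ on $S_j$, and (c) determines $Z$ on $S_{j+1}$. Induction gives (15), and (12) determines the remaining unknowns. Taking $s=a=2^{-j-1}$ in (f) gives $\int_{S_j}[O]\le0$. This integral is a positive multiple of $\int_0^1\phi O_j$, so $(f,\theta)\in\mathcal K$ by (14).

*Verification of (i).* Only (f) remains. Let $s^*$ be the point of $\{0\}\cup\{2^{-j}:j\ge0\}$ nearest to $s$, the smaller one in case of a tie. We have $|[O]|\le Cb$, and $b\le b(s)$ between $s$ and $s^*$. Hence

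$$\int_s^{s+a}[O]\le\int_{s^*}^{(s+a)^*}[O]+C\big(b(s)+b(s+a)\big).$$

The integral on the right is a sum of integrals over whole cells. Each of them is nonpositive by (14). Q.E.D.

### 5.3 Realization by a control problem

**Proposition 2** *Let $\mathcal K\subset\mathcal F\times[0,1]^2$ be effective. There are $n$, $T$ and rational $P,Q,R,r$, with 1 an algebraically simple eigenvalue of $Q$, such that the following holds. For every $\theta\in[0,1]^2$ and $y^0=(0,\dots,0,\theta_1,\theta_2)$, the trace maps the admissible controls with $J=0$ bijectively onto $\{f:(f,\theta)\in\mathcal K\}$. All these controls have $u_1=0$.*

**Proof.** Take $N$ from Proposition 1. Put $t^*=3N+3$ and $T=t^*+2$, and only then choose an odd $m\ge T$. Fix a rational $\varepsilon>0$ such that the $m$-th derivatives of all components of all $\varepsilon z^{f,\theta}$ are bounded by 1.

The equation $J=0$ means that $u=Py+Qq+r$ and $v=Rq$. We define the data by giving these equations for one good after another. Initial stocks are zero unless stated otherwise. The first two goods satisfy

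$$u_1=0,\quad v_1=q_2,\qquad u_2=q_2,\quad v_2=0. \tag{17}$$

These equations leave free exactly one measurable function $w=q_2=v_1$ with $|w|\le1$.

*Step 1: linear operations.* Call a function *available* if, after adding finitely many goods, it is a rational affine function of $(y(t,a),q(t))$. Call it a *signal* if it is a rational linear function of $q(t)$. Signals are extended by zero to $t<0$.

The goods added in this step are uniquely determined by $(w,\theta)$. Each is scaled by its own small rational factor $\delta>0$, so that (4) holds for all $|w|\le1$ and $\theta\in[0,1]^2$.

- The good with $u_i=1$, $v_i=0$ makes 1 a signal.
- Let $\sigma$ be a signal. The good with $u_i=0$, $v_i=\delta\sigma$ has $y_i=\delta\sigma(t-a)$. Further goods with $u_k=\delta y_{k-1}$, $v_k=0$ make every function $a^j\sigma(t-a)$ available.
- If $g$ is available, the good with $u_i=\delta g$, $v_i=0$ makes $\int_0^1g\,da$ a signal.
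- For a signal $\sigma$, consider two goods with $u_i=\delta\sigma$, $v_i=q_k$, $u_k=y_i$, $v_k=0$. Their equations have the solution $y_i(t,a)=q_k(t)=y_i^0+\delta\,\mathcal I\sigma(t)$. It is unique, because the difference of two solutions satisfies $q_k(t)=\int_{(t-1)_+}^tq_k$. Thus $\mathcal I\sigma$ is a signal. Taking $\sigma=0$ and $y_i^0=\theta_1$ or $\theta_2$ makes these constants signals as well.

Now $(\mathcal I\sigma)(t-1)=\mathcal I\sigma(t)-\int_0^1\sigma(t-a)\,da$. By induction,

$$(\mathcal I^i\sigma)(t-j)\ \text{ is a signal for all integers } 0\le j\le i. \tag{18}$$

Put $W=\mathcal I^mw$. By (18), $W(t-j)$ is a signal for $0\le j\le T$. Applied to $\sigma=1$, (18) gives all polynomials with rational coefficients and all $(t-j)_+^i$ with $i\ge m$ and $0\le j\le T$. So every piecewise polynomial of class $C^{m-1}$ on $[0,T]$, with rational coefficients and integer breakpoints, is a signal.

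*Step 2: constraints.* If $E$ is available, add a good with $u_i=-1+\delta E$ and $v_i=0$, where $\delta\sup|E|\le2$. Here and below, the supremum is over $D$ and all $(w,\theta)$. This good satisfies (4) exactly when $E\ge0$ almost everywhere. We use this device to impose three kinds of constraints.

The first is

$$\int_0^1w(t-a)\,da\ge1-2(T-t). \tag{19}$$

The left-hand side has Lipschitz constant at most 2. Hence (19) is equivalent to $w=1$ on $[T-1,T]$.

The second is

$$|W(t)|\le2^m\sum_{j=1}^N\phi(t-3j)+(t-t^*)_+^m. \tag{20}$$

It forces $W$ to vanish outside the intervals $[3j,3j+1]$, $1\le j\le N$, and $[t^*,T]$. Conversely, this vanishing implies (20), by Taylor's formula and $|W^{(m)}|\le1$. Thus (19) and (20) say precisely that

$$W(t)=\varepsilon\sum_{j=1}^Nz_j(t-3j)+F(t-t^*) \tag{21}$$

for some $z\in\mathcal Z^N$, where $F$ corresponds to the trace $f=w(t^*+\cdot)$.

For the third kind, take an inequality (10) from Proposition 1. Substitute $\varepsilon^{-1}W(3j+\cdot)$ for $z_j$ and $W(t^*+\cdot)$ for $F$, and put $s=t-a-t^*$. By Step 1, the result agrees for $a<t$ with an available function $E$. In particular, the integral term is the difference of the values of a signal at $t$ and at $t-a$. The gaps between the supports in (21) have length 2. Therefore, under (21), we have $E=\Gamma(s,a)$ whenever $|s|\le2$.

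Put $\kappa(t)=(t^*-1-t)_+^m+(t-t^*-1)_+^m$. The function $\kappa((t-a)_+)$ is available, being $\kappa(0)$ plus the signal $\kappa-\kappa(0)$ evaluated at $t-a$. It is nonnegative, vanishes for $|s|\le1$, and is at least 1 for $|s|\ge2$. With an integer $M'\ge\sup|E|$, impose

$$E(t,a)+M'\kappa((t-a)_+)\ge0. \tag{22}$$

*Step 3: conclusion.* The admissible controls with $J=0$ correspond bijectively to the functions $w$ that satisfy $|w|\le1$, (19), (20) and all constraints (22).

Let $w$ be such a function. Since $T=t^*+2$, (22) and continuity give the cohort inequalities on all of $[-1,1]\times[0,1]$. By Proposition 1(ii), $(f,\theta)\in\mathcal K$ and $z=z^{f,\theta}$. So $f$ determines $w$ through (21).

Conversely, let $(f,\theta)\in\mathcal K$. Define $W$ by (21) with $z=z^{f,\theta}$, and put $w=W^{(m)}$. Then $|w|\le1$, and (19) and (20) hold. Proposition 1(i) gives (22) for $|s|\le2$, and the choice of $M'$ gives it elsewhere.

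Finally, for $i\ne2$ the formula for $u_i$ involves only components $q_k$ with $k<i$. Hence $Q$ is triangular, and $Q_{22}=1$ is its only nonzero diagonal entry. Renumbering the goods puts the two that carry $\theta$ last and does not change the spectrum. Q.E.D.

### 5.4 Choice of the initial state

Enumerate by an algorithm all rational functionals on $\mathcal F$. After multiplying them by positive rational numbers, we obtain a sequence $\Lambda_1,\Lambda_2,\dots$ with $|\Lambda_\nu|\le1$ on $\mathcal F$.

For a binary sequence $\sigma$ put $\vartheta(\sigma)=\sum_{\nu\ge1}\sigma_\nu3^{-\nu}$. Looking at the first digit where two sequences differ gives

$$\sigma_\nu\ne\sigma'_\nu\ \Longrightarrow\ |\vartheta(\sigma)-\vartheta(\sigma')|\ge3^{-\nu}/2. \tag{23}$$

Define $\mathcal K$ by the inequalities

$$\Lambda_\nu(f)\le4\cdot9^\nu\big(\theta_2-2\vartheta(\sigma)\theta_1+\vartheta(\sigma)^2\big), \tag{24}$$

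where $\nu\ge1$ and $\sigma$ runs over the finitely supported binary sequences with $\sigma_\nu=1$. This set is effective. We fix the problem that Proposition 2 assigns to it.

Given $K$, let $\bar\sigma_\nu=1$ exactly when $\Lambda_\nu\le0$ on $K$, and put $\vartheta=\vartheta(\bar\sigma)$. For $\theta=(\vartheta,\vartheta^2)$, the right-hand side of (24) is $4\cdot9^\nu(\vartheta-\vartheta(\sigma))^2$.

If $\bar\sigma_\nu=0$, this is at least 1 by (23), so (24) imposes nothing. If $\bar\sigma_\nu=1$, its infimum over $\sigma$ is zero, as one sees by truncating $\bar\sigma$. The inequalities with this $\nu$ then amount to $\Lambda_\nu(f)\le0$. By (5), it follows that $\{f:(f,\theta)\in\mathcal K\}=K$.

Since $K$ is nonempty, the minimal cost is zero, and Proposition 2 gives the required bijection. For $K=\{f\}$, the remaining assertions follow from Lemma 1 and $u_1=0$. This proves Theorem 2. Q.E.D.

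## 6 Problems with Rational Data

**Proof of Theorem 3.** If $K$ is nonempty and effective, apply Proposition 2 to $K\times[0,1]^2$ and take $\theta=0$.

Conversely, let $K$ be the set of traces of the optimal controls of a problem with rational data, and let $J^*$ be the minimal cost. We regard a rational functional $\Lambda$ on $\mathcal F$ as a function of the control $x=(u,v)$ through its trace. Let $G$ be either $J$ or $kJ-\Lambda$, with $k$ a positive integer. By convexity, every admissible $x$ satisfies

$$G(x)-\gamma(x)\le\min G\le G(x),\qquad \gamma(x):=\langle\nabla G(x),x\rangle+\|\nabla G(x)\|_1,$$

where $\|\cdot\|_1$ is the sum of the $L_1$ norms of the components. The function $\gamma$ is continuous in $L_2$ and vanishes at minimizers.

Admissible step controls with rational values on rational grids are dense in the admissible set. For such a control, the state and the adjoint functions are piecewise polynomial, with rational coefficients, on rational polygons. Hence $G(x)$ and $\gamma(x)$ can be computed to any accuracy. Searching these controls for a small $\gamma(x)$ computes $\min G$ to any accuracy, uniformly in $k$ and $\Lambda$.

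Consequently we can compute the numbers

$$h_k(\Lambda)=kJ^*-\min(kJ-\Lambda)=\max_x\big[\Lambda(x)-k(J(x)-J^*)\big].$$

They satisfy $h_k(\Lambda)\ge\max_K\Lambda$. Maximizers $x_k$ have $J(x_k)-J^*=O(1/k)$, so their weak cluster points are optimal. As $h_k(\Lambda)\le\Lambda(x_k)$, we conclude that $h_k(\Lambda)\to\max_K\Lambda$.

An algorithm can list all $\Lambda$ for which $h_k(\Lambda)<0$ for some $k$. These are exactly the rational functionals with $\max_K\Lambda<0$. By (5), they define $K$. Q.E.D.

**Corollary 1** *A function $f\in\mathcal F$ is the trace of the unique optimal control of a problem (1)–(4) with rational data if and only if an algorithm computes $\int_0^xf$, for rational $x\in[0,1]$, to any requested accuracy.*

**Proof.** Such an algorithm provides rational upper and lower bounds on these integrals, and the bounds define $\{f\}$. So Theorem 3 applies. Conversely, the preceding proof lists all rational $\Lambda$ with $\Lambda(f)<0$. Among them are all strict rational bounds on $\int_0^xf$ from both sides. Q.E.D.

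For example, the nowhere differentiable Weierstrass function $\sum_{k\ge1}2^{-k}\cos(13^k\pi s)$ occurs in a problem with rational coefficients and zero initial state.

## 7 Some Applications

**1.** Lemma 1 in the preprint version of [10] states that $t\mapsto y(t,\cdot)$ is Lipschitz with values in $L_1$. For arbitrary measurable side data this is too strong. The proof of the maximum principle needs only the regularity of integrals over age, so it is not affected. One might still expect the statement for *optimal* trajectories with smooth data, and for (1)–(4) Theorem 1 confirms it when $I-Q$ is invertible. In general, however, no modulus of continuity can replace the Lipschitz one. No rate of approximation can be guaranteed either.

**Corollary 2** *Let $\mu(h)>0$ tend to zero as $h\downarrow0$. Let $V_N$ be finite-dimensional subspaces of $L_1(0,1)$, and let $\varepsilon_N\to0$. In the problem of Theorem 2 one can choose $\vartheta$ so that the optimal control is unique,*

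$$\limsup_{h\downarrow0}\frac{\|y(T-1,\cdot)-y(T-1-h,\cdot)\|_{L_1}}{\mu(h)}=\infty,$$

*and its trace $f$ satisfies $\operatorname{dist}_{L_1}(f,V_N)\ge\varepsilon_N$ for all large $N$.*

**Proof.** Put $f(s)=\operatorname{sign}\sin(\pi s/h_k)$ on $E_k=(2^{-k},2^{1-k})$, $k\ge1$, where $h_k\le2^{-k-1}$ and $\mu(h_k)\le2^{-k}/k$. For $h=h_k$ the numerator is at least

$$\int_h^1|f(s)-f(s-h)|\,ds\ge2(2^{-k}-h_k)\ge k\,\mu(h_k).$$

Next choose $N_1<N_2<\dots$ with $\varepsilon_N\le2^{-k-1}$ for $N\ge N_k$. For any $g\in L_1(0,1)$,

$$\|f-g\|_{L_1(E_k)}\ge2^{-k}-\int_{E_k}fg.$$

As $h_k\to0$, the last integral tends to zero uniformly over those $g\in V_1+\dots+V_{N_{k+1}}$ for which $\|g\|_{L_1(E_k)}\le2^{1-k}$, by compactness. The other elements of this space are at distance at least $2^{-k}$ from $f$. So, for $h_k$ small enough, $\operatorname{dist}_{L_1}(f,V_N)\ge2^{-k-1}\ge\varepsilon_N$ whenever $N_k\le N\le N_{k+1}$. Q.E.D.

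**2.** Section 7 of [10] uses the maximum principle to discuss the shape of optimal controls, such as concavity and the number of peaks. In the class (1)–(4), even the regular problems of one fixed size come arbitrarily close to every shape.

**Corollary 3** *In the problem constructed for Theorem 2, replace $Q_{22}=1$ by $1-\varepsilon$, where $0<\varepsilon<1$. Then Theorem 1 applies. As $\varepsilon$ and $\vartheta$ vary, the traces of the optimal controls form a dense subset of $\mathcal F$.*

**Proof.** The new matrix has only the eigenvalues $0$ and $1-\varepsilon$. By (17) and $\int_0^1(u_2-q_2)\,da=0$, the new cost equals $J+\frac12\varepsilon^2\|q_2\|_{L_2}^2$.

Given $f$, take $\vartheta$ from Theorem 2, and let $\hat x$ be the optimal control for $\varepsilon=0$. The new optimal control $x^\varepsilon$ satisfies

$$J(x^\varepsilon)+\tfrac12\varepsilon^2\|q_2^\varepsilon\|_{L_2}^2\le\tfrac12\varepsilon^2\|\hat q_2\|_{L_2}^2 .$$

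As $\varepsilon\to0$, every weak cluster point has $J=0$ and hence equals $\hat x$. Since $\|q_2^\varepsilon\|_{L_2}\le\|\hat q_2\|_{L_2}$, the convergence $q_2^\varepsilon\to\hat q_2$ is strong. Finally, $\|v_1^\varepsilon-q_2^\varepsilon\|_{L_2}^2\le2J(x^\varepsilon)\to0$. So the traces converge to $f$ in $L_2$. Q.E.D.

## References

[1] A.V. Arguchintsev and V.P. Poplevko. Variational optimality condition in the problem of control of initial boundary conditions for semilinear hyperbolic systems. *Avtomatika i Telemekhanika* (2008), no. 4, 17–28.

[2] E. Barucci and F. Gozzi. Investment in a vintage capital model. *Research in Economics* 52 (1998), 159–188.

[3] M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *J. Economic Theory* 40 (1986), 26–39.

[4] O. Bournez and A. Pouly. A universal ordinary differential equation. *Logical Methods in Computer Science* 16 (2020), no. 1. arXiv:1702.08328.

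[5] M. Brokate. Pontryagin's principle for control problems in age-dependent population dynamics. *J. Math. Biology* 23 (1985), 75–101.

[6] J.W. Cooper, D. Král' and T.L. Martins. Finitely forcible graph limits are universal. *Adv. Math.* 340 (2018), 819–854. arXiv:1701.03846.

[7] D. Dobkin, R.J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.* 8 (1979), 96–97.

[8] S. Faggian, F. Gozzi and P.M. Kort. Optimal investment with vintage capital: equilibrium distributions. *J. Math. Economics* 96 (2021), 102516.

[9] G. Feichtinger, R.F. Hartl, P.M. Kort and V.M. Veliov. Anticipation effects of technological progress on capital accumulation: a vintage capital approach. *J. Economic Theory* 126 (2006), 143–164.

[10] G. Feichtinger, G. Tragler and V.M. Veliov. Optimality conditions for age-structured control systems. *J. Math. Anal. Appl.* 288 (2003), 47–68.

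[11] W.W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.* 17 (1979), 321–338.

[12] M. Hochman. On the dynamics and recursive properties of multidimensional symbolic systems. *Invent. Math.* 176 (2009), 131–167.

[13] M.L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, 1967.

[14] N.P. Osmolovskii and V.M. Veliov. Optimal control of age-structured systems with mixed state-control constraints. *J. Math. Anal. Appl.* 455 (2017), 396–421.

[15] B. Skritek and V.M. Veliov. On the infinite-horizon optimal control of age-structured systems. *J. Optim. Theory Appl.* 167 (2015), 243–271.

[16] H.J. Sussmann. A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* 2 (1986), 307–317.
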